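# Asymptotic Complete Tracking Through Underactuated Gimbals: An Exact Condition for Unbounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A vehicle with a gimbaled unidirectional actuator can follow every smooth trajectory of its unconstrained model, up to an error bound that grows with the minimum thrust. Willebeek-LeMair and Woolsey proved this for gimbals with three torque inputs, assuming an input-to-state stabilizing baseline controller. This paper determines exactly which torque inputs are needed. We keep the baseline assumption and model the gimbal as a known rigid body on which the thrust may exert a moment. The thrust has no upper bound, and the control torque ranges over a linear subspace. Explicit algebraic conditions sort all such gimbals into three classes.

The first class contains every gimbal with one nonprincipal torque axis. In this class, a sampled-data controller drives the undisturbed error to zero for every smooth reference, initial state, and minimum thrust. Its thrust exceeds the minimum by at most six times the baseline command, plus an arbitrarily small margin. In the second class the error can also be driven to zero, but no proportional thrust bound is possible in general. In the third, a smooth multirotor reference forces unbounded velocity error under every input applied from zero angular velocity. The controllers do not bound torque or angular velocity, and they do not regulate heading.

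**Index Terms—** Aerospace control, input-to-state stability, nonlinear control systems, rigid-body dynamics, underactuated vehicles.

## I. Introduction

Multirotors, rockets, and many marine vehicles push along one direction and must turn a rigid body to push along another. *Complete tracking* asks such a vehicle to follow every trajectory that a smooth, unconstrained thrust vector could produce [1], [2]. These trajectories include free fall and thrust reversals. We ask how much control over the turning body this task requires.

Standard position controllers use three torque inputs, and they either restrict the reference or assume that the commanded thrust never vanishes [3], [4]. Hua, Hamel, Morin, and Samson [5] allow it to vanish and obtain an ultimately bounded error. Work on rotor failure and minimal vehicles uses fewer inputs. It includes tracking with two torques [6] and local stabilization of a spinning hover with as few as one rotor [7], [8], but it does not address complete tracking. Crouch [9] characterized attitude controllability with one, two, or three torques. The condition found here is different, since some uncontrollable gimbals permit complete tracking.

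The closest result is that of Willebeek-LeMair and Woolsey [1, Theorem 4 and its corollary], which extends their planar study [2]. They assume a fully actuated gimbal and a baseline controller with input-to-state stability (ISS) gain $\gamma$. They achieve any ultimate error bound $\Delta>\gamma(\bar gU_1)$, where $U_1$ is the minimum thrust and $\bar g$ bounds the actuation matrix. Table I compares their guarantee with ours.

**Table I. Complete tracking with an ISS baseline and no upper bounds on the inputs.**

| Result | Torque inputs | Undisturbed ultimate error |
|---|---|---|
| [1] | Three | At most $\Delta$, for any $\Delta>\gamma(\bar gU_1)$ |
| Class I | Three, any two, or one suitable axis | Zero, with proportional thrust |
| Class II | One suitable principal axis normal to the thrust | Zero, with large thrust pulses |
| Class III | All other cases, including none | Unbounded for some multirotor reference |

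Under the same baseline assumption, this paper makes three contributions. First, it gives a necessary and sufficient condition on the torque axes for complete tracking, valid for every inertia matrix and every mounting of the thruster. One nonprincipal axis always suffices, and no gimbal succeeds without a torque input. Second, whenever the condition holds, the floor $\gamma(\bar gU_1)$ is removed. For disturbances with a known bound, the baseline ISS estimate is recovered up to any prescribed positive margin. Third, it identifies exactly when the thrust can be kept proportional to the baseline command.

The design builds on several established ideas. Producing an input as the average of fast oscillations underlies relaxation [10] and pulse-width modulation [11], and Morin and Samson [12] use oscillation to follow infeasible references. The semigroup argument in Lemma 2 is that of Jurdjevic and Sussmann [13]. The constrained motion in the same lemma is the classical Suslov problem; see [14]. Lemma 3 exploits the familiar instability of rotation about the intermediate axis.

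Section II defines the three classes and proves the negative results. Section III constructs the controller and proves the main result, Theorem 3. Sections IV and V treat multirotors, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm e_i$ is the $i$th standard basis vector, and $\hat a$ or $(a)^\wedge$ is the matrix of $v\mapsto a\times v$. The letter $C$ denotes a constant that may change from line to line.

## II. Problem Formulation

We study the system

$$\dot x=f(t,x)+g(t,x)\lambda u+w,\qquad \lambda=Rd, \tag{1a}$$

$$\dot R=R\hat\omega, \tag{1b}$$

$$J\dot\omega=(J\omega)\times\omega+bu+\tau . \tag{1c}$$

In the outer loop (1a), $f$ and $g$ are smooth and $w$ is a bounded measurable disturbance. The gimbal (1b), (1c) has attitude $R\in SO(3)$, angular velocity $\omega$, and inertia $J=J^{\mathsf T}>0$. We write $\Pi=J\omega$ for its angular momentum. The thrust acts along the body-fixed unit vector $d$, and $b\in\mathbb R^3$ is its moment per unit thrust.

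An input is *admissible* if it is piecewise continuous with $u\ge U_1$ and $\tau\in\mathcal T$. Here $U_1\ge0$, and $\mathcal T$ is a linear subspace of $\mathbb R^3$. The model is known and the state is measured. The gimbal of [1] is the case $J=I$, $b=0$, $d=\mathrm e_3$, $\mathcal T=\mathbb R^3$.

Let $X^\star$ be the set of solutions on $[0,\infty)$ of $\dot x=f(t,x)+g(t,x)a^\circ(t)$ with smooth $a^\circ$. For $x^\star\in X^\star$, put

$$e=x-x^\star,\qquad F(t,e)=f(t,x^\star+e)-\dot x^\star,\qquad G(t,e)=g(t,x^\star+e).$$

We adopt the baseline assumption of [1].

**Assumption 1.** There are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and, for each $x^\star\in X^\star$, a known smooth function $\kappa$ such that the solutions of

$$\dot e=F(t,e)+G(t,e)\kappa(t,e)+w \tag{2}$$

satisfy, for all bounded measurable $w$ and all $t\ge s\ge0$,

$$\|e(t)\|\le\beta(\|e(s)\|,t-s)+\gamma\Big(\sup_{[s,\infty)}\|w\|\Big). \tag{3}$$

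**Definition 1.** System (1) admits *practical complete tracking* (PCT) with bound $\Delta$ if each $x^\star\in X^\star$ has a controller with the following property. When $w=0$, every initial state gives admissible inputs and a solution on $[0,\infty)$ with $\limsup_{t\to\infty}\|e(t)\|\le\Delta$. The case $\Delta=0$ is *asymptotic complete tracking* (ACT).

**Definition 2.** A gimbal is of *Class I* if one of the following holds:

- (i) $\dim\mathcal T\ge2$;
- (ii) $\mathcal T=\mathbb Rn$, where the unit vector $n$ is not an eigenvector of $J$;
- (iii) $\mathcal T=\mathbb Rn$, where the unit vector $n$ satisfies $Jn=J_0n$, the number $J_0$ is the median of the three eigenvalues of $J$, and $Jb\ne J_0b$.

It is of *Class II* if it is not of Class I, $\mathcal T=\mathbb Rn$ for a unit vector with $Jn=J_0n$, and

$$b\times n\ne0,\qquad d^{\mathsf T}n=0,\qquad \operatorname{tr}J\ne2J_0 .$$

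Every other gimbal is of *Class III*.

The conditions on principal axes come from the following coordinates. Suppose that the torque acts along a unit vector $n$ with $Jn=J_0n$. Complete $n$ to a right-handed principal frame $(n_1,n_2,n)$ with moments $J_1,J_2,J_0$. Let $\xi$ and $c$ be the projections of $\omega$ and $J^{-1}b$ onto $n^\perp$, and let $\theta(t)=\int_0^tn^{\mathsf T}\omega$. In the basis $(n_1,n_2)$, equation (1c) gives

$$\dot\xi=\dot\theta M\xi+cu,\qquad M=\begin{bmatrix}0&(J_2-J_0)/J_1\\ (J_0-J_1)/J_2&0\end{bmatrix}. \tag{4}$$

The variables $\eta=\exp(-\theta M)\xi$ and $E=R\exp(-\theta\hat n)$ then satisfy

$$\dot\eta=\exp(-\theta M)c\,u,\qquad \dot E=E\big(\exp(\theta\hat n)\xi\big)^\wedge . \tag{5}$$

We have $M^2=-DI$, where $D=(J_0-J_1)(J_0-J_2)/(J_1J_2)$. Hence $\theta\mapsto\exp(\theta M)c$ is unbounded on $\mathbb R$ exactly when $D\le0$ and $Mc\ne0$. Since $Mc=0$ if and only if $Jb=J_0b$, this is condition (iii). Also, $D=1$ if and only if $\operatorname{tr}J=2J_0$.

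The negative results need only the point-mass outer loop

$$\dot x_1=x_2,\qquad m\dot x_2=mg_0\mathrm e_3+\lambda u, \tag{6}$$

with position $x_1$, velocity $x_2$, mass $m$, and gravity $g_0$. Let $x^\star\in X^\star$ start at zero and be generated by $a^\circ=\dot V^\circ$, where

$$V^\circ(t)=t\,\Gamma(\exp(t^3)),\qquad \Gamma(s)=(\cos s,\ \sin s,\ \cos2s). \tag{7}$$

**Theorem 1.** Consider the outer loop (6), the reference (7), and any initial state with $\omega(0)=0$.

- (a) In Class III, the velocity error is unbounded under every admissible input.
- (b) In Class II, every admissible input that keeps the velocity error bounded has $\sup_t u/(1+\|a^\circ\|)=\infty$.

*Proof.* Put $V(t)=\int_0^t\lambda u$ and $Q(t)=\int_0^tu$. Suppose that the velocity error is bounded and, in (b), that $u\le C(1+\|a^\circ\|)$. Then $V-V^\circ$ is bounded, so $\|V\|\le C(1+t)$. We first find a unit vector $N(t)$ with

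$$N^{\mathsf T}\lambda\ge0,\qquad \|\dot N\|\le C(1+t)\exp(t^3). \tag{8}$$

If $\mathcal T=\{0\}$, take $N=\lambda$ and $\rho=\|\omega\|$. Then $\rho\le CQ$, because $\|\Pi\|\le\|b\|Q$. Otherwise $\mathcal T=\mathbb Rn$ with $n$ principal, and $\exp(\theta M)c$ is bounded. Take $\rho=\|\xi\|$ and $N=\pm Rn$, with the sign that gives $N^{\mathsf T}\lambda=|d^{\mathsf T}n|$. By (4),

$$\xi(t)=\int_0^t\exp\big((\theta(t)-\theta(s))M\big)c\,u(s)\,\mathrm ds,$$

so again $\rho\le CQ$. In both cases $\|\dot N\|\le\rho$.

In (b), the bound $\|a^\circ\|\le C(1+t^3\exp(t^3))$ gives $Q\le C(1+t)\exp(t^3)$, and (8) follows. In (a), we claim that

$$\rho(t)\le C\Big(\|V(t)\|+\int_0^t\rho\|V\|\Big). \tag{9}$$

Class III is covered by three cases.

1. If $\mathcal T=\{0\}$ or $d^{\mathsf T}n\ne0$, then $N^{\mathsf T}\lambda$ is a positive constant. Thus $Q$ is a constant multiple of $\int_0^tN^{\mathsf T}\dot V$, and integration by parts gives (9).
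2. If $b\times n=0$, then $c=0$ and $\rho\equiv0$.
3. If $d^{\mathsf T}n=0$ and $D=1$, then
$$\exp(-\theta M)c=c\cos\theta-Mc\sin\theta,\qquad E^{\mathsf T}\lambda=d\cos\theta+(n\times d)\sin\theta .$$
So $\dot\eta=BE^{\mathsf T}\dot V$ for the constant matrix $B=cd^{\mathsf T}-Mc(n\times d)^{\mathsf T}$. Integration by parts gives (9), since $\|\dot E\|=\rho\le C\|\eta\|$.

Grönwall's inequality turns (9) into $\rho\le C(1+t)\exp(C(1+t)^2)$, which implies (8).

Let $[t_j,t_j']$ be the interval on which $\exp(t^3)$ runs from $2\pi j$ to $2\pi(j+2)$. Its length tends to zero. On it, $\|V\|=O(t_j)$, and by (8) the variation of $N$ is $O(1/t_j)$. For $s<s'$ in this interval, integration by parts therefore gives

$$0\le\int_s^{s'}N^{\mathsf T}\dot V=N(t_j)^{\mathsf T}\big(V^\circ(s')-V^\circ(s)\big)+O(1).$$

The curve $\Gamma$ lies in no plane. By compactness, its projection onto any unit vector has oscillation at least some fixed $c_*>0$. Choose $s$ at a maximum of $N(t_j)^{\mathsf T}\Gamma$ in the first lap and $s'$ at a minimum in the second. The right side is then at most $-c_*t_j+O(1)$, a contradiction for large $j$. ∎

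**Remark 1.** ACT does not require $x\equiv x^\star$ when $x(0)=x^\star(0)$. It is thus consistent with the impossibility of *exact* complete tracking [1, Theorem 1].

**Remark 2.** When $U_1>0$, no ACT controller for (6) keeps $\omega$ bounded. For a free-fall reference, $z=m(x_2-x_2^\star)$ satisfies $\dot z=\lambda u$. Hence $U_1t\le[\lambda^{\mathsf T}z]_0^t-\int_0^t\dot\lambda^{\mathsf T}z$. The right side would be $o(t)$ if $z\to0$ with $\omega$ bounded.

## III. Controller Design

An underactuated gimbal may be unable to hold the thrust in a chosen direction. We show that in Classes I and II it can still spin rapidly about any chosen inertial axis. Spinning in turn about the six axes $\pm\mathrm e_i$ gives $\lambda$ approximately the first and second moments of the uniform distribution on the sphere. A thrust law that is affine in $\lambda$ then produces any desired mean force.

### A. Inner-loop Design

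#### 1) Specifying the Target Motion

Fix an idle thrust $u_0>0$ with $u_0\ge U_1$. A *maneuver* is an admissible input on a finite interval, applied from a given gimbal state and divided into finitely many segments. Its *cost* is the sum, over its segments $[s,s']$, of

$$(s'-s)+\Big(1+\int_s^{s'}u\Big)\max_{t\in[s,s']}\Big\|\int_s^t\lambda u\Big\| .$$

The cost will bound the effect of a maneuver on the outer loop. Costs add under concatenation. A maneuver is *idle* if $u\equiv u_0$, in which case its cost tends to zero with its duration.

For a unit vector $n\in\mathcal T$, the feedback

$$\tau=-\frac{n^{\mathsf T}J^{-1}(\Pi\times\omega+bu)}{n^{\mathsf T}J^{-1}n}\,n \tag{10}$$

holds $n^{\mathsf T}\omega$ constant. We call the gimbal *locked* when (10) is applied with $n^{\mathsf T}\omega=0$. The torque then does no work, so locked solutions with bounded thrust do not escape in finite time.

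**Definition 3.** Unit vectors $n\in\mathcal T$ and $p\in\mathbb R^3$ form a *spin pair* if the following holds for every idle thrust, gimbal state, unit vector $\ell$, and $h,\bar U,\delta>0$. There is a maneuver of cost at most $\delta$ after which, with time reset to zero,

$$n^{\mathsf T}\omega(0)=0,\quad \|\omega(0)\|\ge\frac1\delta,\quad \min_\pm\Big\|\frac{\omega(0)}{\|\omega(0)\|}\mp p\Big\|\le\delta,\quad \|R(0)p-\ell\|\le\delta . \tag{11}$$

In addition, for every admissible thrust history $u\le\bar U$, the ensuing locked motion satisfies

$$\int_0^h\|\dot\omega\|\le\delta\|\omega(0)\| . \tag{12}$$

We build many maneuvers by speeding up simpler motions. An *ideal motion* is a finite sequence of arcs and jumps. An arc solves (1b), (1c) with $u=0$ and a continuous torque in $\mathcal T$. A jump adds an element of $\mathcal T$ to $\Pi$ and leaves $R$ unchanged.

**Lemma 1.** Suppose that an ideal motion leads from $(R,\Pi)=(I,\Pi_-)$ to $(S,\Pi_+)$. Let $k\to\infty$ along a sequence, and let $R_k\to R_*$ and $\Pi_k/k\to\Pi_-$. Then there are idle maneuvers from $(R_k,\Pi_k)$, of duration $O(1/k)$ and with $\|\Pi\|=O(k)$ throughout, whose end states satisfy

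$$R\to R_*S,\qquad \Pi/k\to\Pi_+ .$$

If $n\in\mathcal T$ is a unit vector with $n^{\mathsf T}J^{-1}\Pi_+=0$, they can be chosen to end with $n^{\mathsf T}\omega=0$. They use only torques along $n$ if the ideal motion does.

*Proof.* Use the time $kt$ and the momentum $\Pi/k$. The equations keep their form, with thrust $u_0/k^2$ and torque $\tau/k^2$. They are also invariant under left multiplication of $R$.

In these variables, replace each jump $v$ by the torque $kv$ applied for time $1/k$. The momentum stays bounded during this pulse, so the other terms contribute $O(1/k)$. On each arc, apply the ideal torque and use continuous dependence.

To end with $n^{\mathsf T}\omega=0$, append an interval of rescaled length $1/k$. On it, add to (10) the constant multiple of $n$ that brings $n^{\mathsf T}\omega$ linearly to zero. This changes the rescaled state by $o(1)$. ∎

A fixed state satisfies $\Pi/k\to0$. An ideal motion that starts at rest can therefore be imitated from *any* state.

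#### 2) Using a Nonprincipal Torque Axis

**Lemma 2.** If a unit vector $n\in\mathcal T$ is not an eigenvector of $J$, then it belongs to a spin pair whose maneuvers are idle.

*Proof.* We use only torques along $n$. Let $p$ be a unit vector parallel to $n\times Jn$, and put $J_p=p^{\mathsf T}Jp$. Choose $q\perp n$ with $p^{\mathsf T}Jq=0$ and $q^{\mathsf T}Jq=J_p$. Set $y_1=p^{\mathsf T}\Pi/J_p$ and $y_2=q^{\mathsf T}\Pi/J_p$. Jumps along $n$ do not change $y=(y_1,y_2)$, and

$$\omega=y_1p+y_2q+\frac{n^{\mathsf T}\omega}{n^{\mathsf T}J^{-1}n}J^{-1}n . \tag{13}$$

Write $q\times p=c_0n$, where $c_0\ne0$. While the gimbal is locked, $n^{\mathsf T}\Pi=y_2\,n^{\mathsf T}Jq$. Projecting (1c) onto $p$ and $q$ then gives

$$\dot y_1=\mu y_2^2+b_1u,\qquad \dot y_2=-\mu y_1y_2+b_2u, \tag{14}$$

with $\mu=c_0\,n^{\mathsf T}Jq/J_p$, $b_1=p^{\mathsf T}b/J_p$, and $b_2=q^{\mathsf T}b/J_p$. If $\mu$ vanished, $Jn$ would be orthogonal to both $p$ and $q$, and so parallel to $n$. Thus $\mu\ne0$. Reversing $p$ if necessary, we take $\mu>0$.

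*Reduction.* Fix the initial state. Call it *exceptional* if $y_2\equiv0$ under every input with torque along $n$. It suffices to find, for each $\ell$, idle maneuvers with durations tending to zero whose end states satisfy

$$n^{\mathsf T}\omega=0,\qquad\|\omega\|\to\infty,\qquad \omega/\|\omega\|\to\sigma p,\qquad Rp\to\ell . \tag{15}$$

Here $\sigma=1$, except that either sign is allowed if the initial state is exceptional.

Indeed, (15) gives (11). In the exceptional case the locked motion has $\dot\omega=b_1up$, which gives (12). Otherwise $y_1(0)\to\infty$ and $y_2(0)/y_1(0)\to0$. By (14),

$$\dot y_1\ge-C,\qquad \tfrac{\mathrm d}{\mathrm dt}|y_2|\le-\mu y_1|y_2|+C .$$

So, far enough along the sequence, $|y_2|\le y_1$ on $[0,h]$ and

$$\int_0^h\mu y_2^2\le\int_0^h\mu y_1|y_2|\le|y_2(0)|+Ch .$$

Hence $\int_0^h\|\dot\omega\|\le C(|y_2(0)|+h)$, which gives (12).

To obtain (15), consider the motion $(S_f(s),\Pi_f(s))$ from $(I,n)$ with no thrust and no torque. The curve $\Pi_f$ lies on the unit sphere. It is not constant, because $n$ is not an eigenvector.

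*Case 1: $q^{\mathsf T}\Pi_f(s_0)\ne0$ for some $s_0>0$.* Let $\mathcal S$ be the set of $S\in SO(3)$ such that, from every state $(R_0,\Pi_0)$, arbitrarily short idle maneuvers end arbitrarily near the attitude $R_0S$. This set is closed, contains $I$, and is closed under products. A closed subsemigroup of a compact group is a subgroup, so $\mathcal S$ is a Lie subgroup.

By Lemma 1, $\mathcal S$ contains every $S_f(s)$ with $s\ge0$. Its Lie algebra thus contains every $(J^{-1}\Pi_f(s))^\wedge$. Two of these are linearly independent, and they generate $\mathfrak{so}(3)$. Therefore $\mathcal S=SO(3)$.

Now form an ideal motion from rest: jump to $\Pi=n$, coast for time $s_0$, jump to $n^{\mathsf T}\omega=0$, and lock. The locked arc starts with $y_2\ne0$. By (14) with $u=0$, it keeps $\|y\|$ constant and converges to the positive $y_1$-axis. Stop it when $\omega/\|\omega\|$ is as close to $p$ as desired, and let $S$ be the final attitude.

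Choose $R_1$ with $R_1Sp=\ell$. Move close to $R_1$, which is possible since $\mathcal S=SO(3)$, and then imitate the ideal motion by Lemma 1. This gives (15).

*Case 2: $q^{\mathsf T}\Pi_f\equiv0$.* The quadratic form $q^{\mathsf T}(\Pi\times J^{-1}\Pi)$ vanishes on an arc of the unit circle of $q^\perp$, and hence on all of $q^\perp$. So there is a linear form $L$ such that, under every torque along $n$,

$$\dot y_2=L(\Pi)y_2+b_2u . \tag{16}$$

If $b_2=0$ and $y_2=0$ initially, the state is exceptional. Otherwise, an arbitrarily short idle interval ensures $y_2\ne0$, and we begin with one.

We first obtain (15) for some $\ell$. Choose $s_0$ with $\Pi_f(s_0)$ not parallel to $n$. Apply Lemma 1 to the ideal motion that jumps from rest to $n$, coasts for time $s_0$, and jumps to $n^{\mathsf T}\omega=0$. At the end, $\|y\|/k$ has a positive limit. In the exceptional case $\omega$ is now parallel to $p$, and we let $\sigma$ be the limiting sign of $y_1$.

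In the other case, $|y_2|$ is bounded away from zero uniformly in large $k$. This follows from (16), since $\int|L(\Pi)|=O(1)$ and $\int u=O(1/k)$. The polar angle $\vartheta$ of $y$ thus satisfies $|\vartheta|\le\pi-c_1/k$ for some $c_1>0$. Lock the gimbal at idle thrust. By (14), $\|y\|$ changes at a bounded rate and

$$\dot\vartheta=-\mu\|y\|\sin\vartheta+O(1/k).$$

Fix $\delta'>0$. For large $k$, the error term is at most half the main term while $\delta'\le|\vartheta|\le\pi-c_1/k$. In that range $\log\tan(|\vartheta|/2)$ decreases at rate at least $\mu\|y\|/2$. Hence $|\vartheta|\le\delta'$ after time $O(k^{-1}\log k)$.

Let $\Sigma$ be the set of $\ell$ for which (15) can be achieved with the sign $\sigma$. Since $\delta'$ is arbitrary and the sphere is compact, $\Sigma$ is nonempty.

It remains to move the spin axis. Consider the ideal motion that starts at $\omega=\sigma p$, jumps to $n^{\mathsf T}\omega=1$, applies (10) for a short time, and jumps back to $n^{\mathsf T}\omega=0$. By (16), $y_2$ stays zero. By (13), the derivative $R(\omega\times p)$ of $Rp$ is nonzero on the arc. If the arc is short enough, $y_1$ keeps its sign and the attitude increment $S$ moves $p$ through an angle $\alpha\in(0,\pi/2)$.

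This motion may be preceded by a locked steady rotation about $p$ through any angle $\psi$. Given $\ell\in\Sigma$, pass to a subsequence in (15) along which $R\to R_*$. Lemma 1, with $k=\|\omega\|$, shows that $R_*\exp(\psi\hat p)Sp\in\Sigma$ for every $\psi$. So $\Sigma$ contains the circle of angular radius $\alpha$ about each of its points. Two such steps reach every point within angle $2\alpha$, and therefore $\Sigma$ is the whole sphere. ∎

**Remark 3.** Case 2 occurs when a nonprincipal $n$ lies in a separatrix plane of a body with three distinct moments of inertia. If also $b=0$, then (16) shows that the gimbal is not controllable. Controllability results such as [9] therefore do not imply Lemma 2.

#### 3) Using a Principal Torque Axis

**Lemma 3.** Every Class I gimbal not covered by Lemma 2 has a spin pair whose maneuvers are idle. Every Class II gimbal has a spin pair.

*Proof.* In these cases every nonzero vector of $\mathcal T$ is an eigenvector of $J$. Fix a unit vector $n\in\mathcal T$. We will find a unit vector $p\perp n$ with the following property. For every state $(R_0,\Pi_0)$ and every angle $\psi$, there are maneuvers with costs tending to zero whose end states satisfy

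$$R\to R_0\exp(\psi\hat n),\qquad n^{\mathsf T}\omega=0,\qquad \|\omega\|\to\infty,\qquad\omega/\|\omega\|\to\pm p . \tag{17}$$

This property proves the lemma. To see this, first apply (17) with $\psi=0$. By (4), the locked ideal motion from $\omega=\pm p$ is a steady rotation about $p$. It carries $Rn$ around a great circle, so it passes an attitude $R_1$ with $R_1n\perp\ell$. Approach $R_1$ by Lemma 1. Then apply (17) again, with $\psi$ chosen so that $R_1\exp(\psi\hat n)p=\ell$. This gives (11). The locked motion has $\dot\omega=cu$, which gives (12).

*Case 1: $\dim\mathcal T\ge2$.* Take a unit vector $p\in\mathcal T$ orthogonal to $n$. From rest, jump along $n$, coast through the angle $\psi$, and jump to $\Pi=Jp\in\mathcal T$. Lemma 1 gives (17).

In the other cases we use (4) and (5). Whatever the thrust, the torque can impose any $C^2$ profile $\theta$ with the given initial value and rate. Equation (5) has two consequences as the duration of a maneuver tends to zero. If $\theta$ and $\int u$ remain bounded, then $\xi$ remains bounded and the change in $E$ tends to zero. If the maneuver is also idle, the change in $\eta$ tends to zero. We can therefore turn to any prescribed $\theta$ and stop there, with arbitrarily little cost and arbitrarily little change in $E$ and $\eta$.

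*Case 2: condition (iii) holds.* If $D<0$, let $P$ be a spectral projector of $M$ with $Pc\ne0$. If $D=0$, let $P=M$, and recall that then $\exp(\theta M)=I+\theta M$. In both cases $P$ has rank one and $Pc\ne0$. Let $p$ be a unit vector in its range. Whenever $P\eta\ne0$, the vector $\exp(\theta M)\eta$ grows without bound, with limiting direction $\pm p$, as $\theta$ tends to one of $\pm\infty$.

Since $P\dot\eta(0)=Pc\,u_0\ne0$, an arbitrarily short idle interval ensures $P\eta\ne0$. Next choose $\theta=\psi+2\pi i$, where the integer $i$ is large and has the appropriate sign. A sufficiently quick idle turn to this angle gives (17).

*Case 3: Class II.* Here $c\ne0$, $D\ge0$, and $D\ne1$. Also, $Mc=0$ if $D=0$. Put $\nu=\sqrt D$. Define $\chi(s)=1+\cos\nu s$ if $\nu$ is an integer at least $2$, and $\chi(s)=1$ otherwise. Then $\chi\ge0$, $\int_0^{2\pi}\chi=2\pi$, and

$$\int_0^{2\pi}\chi(s)\exp(s\hat n)d\,\mathrm ds=0,\qquad \eta_*:=\int_0^{2\pi}\chi(s)\exp(-sM)c\,\mathrm ds\ne0 .$$

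The first identity holds because $d\perp n$ and $\chi$ has no first harmonic. For the second, $\eta_*$ equals $2\pi c$ if $\nu=0$, equals $\pi c$ if $\nu\ge2$ is an integer, and equals $M^{-1}(I-\exp(-2\pi M))c$ otherwise. Let $p=\eta_*/\|\eta_*\|$.

Fix a positive integer $K$. Turn to $\theta=\psi$ at idle thrust. Then make $2K^3$ monotone sweeps, back and forth between $\psi$ and $\psi+2\pi$, with

$$u=u_0+\frac{\chi(\theta-\psi)\,|\dot\theta|}{2K^2},$$

and stop at $\theta=\psi$. Let the total duration tend to zero with $K$ fixed. Then $\int u\to2\pi K$, so $E\to R_0$ uniformly. By (5), the final value of $\xi$ tends to $\exp(\psi M)\xi(0)+K\eta_*$.

Since $\lambda=E\exp(\theta\hat n)d$, the impulse $\int\lambda u$ of each complete sweep tends to zero. That of a partial sweep has norm at most $\pi/K^2+o(1)$. Taken as a single segment, the maneuver thus costs at most $(1+2\pi K)\pi/K^2+o(1)$. Letting $K\to\infty$ gives (17). ∎

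#### 4) Constructing a Thrust Feedback Law

For a desired mean force $a\in\mathbb R^3$, prescribe

$$u=U_1+3\big(\|a\|+a^{\mathsf T}\lambda\big)\in\big[U_1,\ U_1+6\|a\|\big]. \tag{18}$$

**Theorem 2.** Let the gimbal be of Class I or II. For every gimbal state, $a\in\mathbb R^3$, and $h\in(0,1)$, there is an admissible input, called a *cycle*, of the following form. It has six maneuvers of total cost at most $h^2$. Each is followed by an interval of length $h$, called a *leg*, on which (18) is applied, and

$$\Big\|\int_{\text{legs}}\lambda u-6ha\Big\|\le h^2 . \tag{19}$$

In Class I, $u\le U_1+6\|a\|$ throughout the cycle.

*Proof.* If $U_1=0$ and $a=0$, use empty maneuvers and zero input. Otherwise set $u_0=U_1+\|a\|$ and $\bar U=U_1+6\|a\|$. Take a spin pair from Lemma 2 or 3, with idle maneuvers in Class I. For each $\ell\in\{\pm\mathrm e_1,\pm\mathrm e_2,\pm\mathrm e_3\}$ in turn, perform the maneuver of Definition 3 and then lock the gimbal for one leg.

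Consider one leg, and put $k=\|\omega(0)\|$ and $\Omega=R\omega$. Since $\dot\Omega=R\dot\omega$, conditions (11) and (12) give

$$\omega/k=\pm p+O(\delta),\qquad \Omega/k=\pm\ell+O(\delta)$$

throughout the leg, with a common sign. Let $\zeta=d^{\mathsf T}p$. From $\lambda^{\mathsf T}\Omega=d^{\mathsf T}\omega$ and $\dot\lambda=\Omega\times\lambda$, we obtain

$$\ell^{\mathsf T}\lambda=\zeta+O(\delta),\qquad \hat\ell\lambda=\pm\dot\lambda/k+O(\delta).$$

Let $\bar\lambda$ and $\Lambda$ be the means of $\lambda$ and $\lambda\lambda^{\mathsf T}$ over the leg. Integrate the derivatives of these two bounded quantities and use $1/k\le\delta$. Up to errors $O(\delta/h)$,

$$\ell^{\mathsf T}\bar\lambda=\zeta,\qquad\hat\ell\bar\lambda=0,\qquad \ell^{\mathsf T}\Lambda\ell=\zeta^2,\qquad \hat\ell\Lambda=\Lambda\hat\ell,\qquad\operatorname{tr}\Lambda=1 .$$

A symmetric matrix that commutes with $\hat\ell$ is a combination of $I$ and $\ell\ell^{\mathsf T}$. These linear relations therefore determine

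$$\bar\lambda=\zeta\ell+O(\delta/h),\qquad \Lambda=\zeta^2\ell\ell^{\mathsf T}+\tfrac12(1-\zeta^2)(I-\ell\ell^{\mathsf T})+O(\delta/h),$$

with absolute implied constants.

Over the six choices of $\ell$, the leading terms sum to $0$ and $2I$, respectively. By (18), the legs deliver the impulse $6ha+O(\delta\bar U)$. A sufficiently small $\delta\le h^2/6$ gives (19) and the cost bound. The Class I thrust bound holds because $u_0\le\bar U$. ∎

### B. Long-term Behavior of the Composite System

Fix $x^\star\in X^\star$, a disturbance bound $W\ge0$, and a nonincreasing margin $\varepsilon:[0,\infty)\to(0,\infty)$. The controller runs in cycles, beginning at $t_0=0$. At time $t_i$, it measures the state, sets $e_i=e(t_i)$ and $a_i=\kappa(t_i,e_i)$, and applies a cycle from Theorem 2 with $a=a_i$ and $h=h_i$. That cycle ends at $t_{i+1}$.

The next lemma determines $h_i$. It is proved in the Appendix.

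**Lemma 4.** For each integer $j\ge1$ there is a constant $C_j\ge7$, independent of the gimbal state, with the following property. Suppose that $t_i+\|e_i\|\le j$, $h_i<1/C_j$, and $\|w\|\le W$. Then the solution exists on $[t_i,t_{i+1}]$. On this interval there is a solution $\tilde e$ of (2), with $w$ replaced by $w+r$, that agrees with $e$ at both endpoints and satisfies

$$\max\big\{\|r\|,\ \|\tilde e-e\|,\ 6\|\kappa(t,e)-a_i\|\big\}\le C_jh_i . \tag{20}$$

We complete the controller by setting

$$j=1+\lfloor t_i+\|e_i\|\rfloor,\qquad h_i=\frac{\min\{1,\varepsilon(j+1)\}}{2C_j}.$$

**Theorem 3.** Let Assumption 1 hold, let $U_1\ge0$, and let the gimbal be of Class I or II. Apply the controller above from any initial state, with any disturbance satisfying $\|w\|\le W$. Then the inputs are admissible, the solution exists on $[0,\infty)$, and for all $t\ge s\ge0$,

$$\|e(t)\|\le\beta\big(\|e(s)\|+\varepsilon(s),\,t-s\big)+\gamma\Big(\sup_{[s,\infty)}\|w\|+\varepsilon(s)\Big)+\varepsilon(t). \tag{21}$$

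If $\varepsilon(t)\to0$, then

$$\limsup_{t\to\infty}\|e(t)\|\le\gamma\Big(\limsup_{t\to\infty}\|w(t)\|\Big).$$

In Class I, the thrust also satisfies

$$u(t)\le U_1+6\|\kappa(t,e(t))\|+\varepsilon(t). \tag{22}$$

*Proof.* Each cycle lasts at most $6h_i+h_i^2\le1$. Hence $t\le j+1$ and $C_jh_i\le\varepsilon(t)$ during the cycle. The functions $\tilde e$ of Lemma 4 join into one absolutely continuous function on $[0,t_\infty)$, where $t_\infty=\lim t_i$. It solves (2) with disturbance $w+r$, and both $\|r(t)\|$ and $\|\tilde e(t)-e(t)\|$ are at most $\varepsilon(t)$. Extend $r$ by zero if $t_\infty$ is finite. Applying (3) to $\tilde e$ gives (21) on $[0,t_\infty)$.

In particular, $e$ is bounded there. If $t_\infty$ were finite, $j$ would take finitely many values, and the $h_i$ would have a positive lower bound. This contradicts $t_{i+1}-t_i\ge6h_i$. So $t_\infty=\infty$, and the inputs are piecewise continuous.

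The ultimate bound follows from (21) by letting $t\to\infty$ and then $s\to\infty$. The thrust bound follows from Theorem 2 and (20). ∎

**Corollary 1.** For any gimbal (1b), (1c) and any $U_1\ge0$, the following are equivalent:

- (a) The gimbal is of Class I or II.
- (b) System (1) admits ACT for every outer loop that satisfies Assumption 1.
- (c) With the outer loop (6), system (1) admits PCT with some finite bound.

*Proof.* Theorem 3 shows that (a) implies (b). The outer loop (6) satisfies Assumption 1, as recalled in Section IV, so (b) implies (c). Theorem 1(a) shows that (c) implies (a). ∎

The gimbal of [1] is of Class I. Corollary 1 therefore contains the existence result of [1], with $\Delta=0$ in place of $\Delta>\gamma(\bar gU_1)$. It does not require $g$ to be bounded or to have full column rank.

## IV. Application to Multirotor UAVs

For a multirotor, the gimbal is the airframe and the outer loop is (6). As in [1], collective thrust and control torque are treated as independent inputs, so limits on individual rotors are not modeled. The baseline controller of [1] is

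$$\kappa(t,e)=m\ddot x_1^\star-mg_0\mathrm e_3-\begin{bmatrix}k_PI&k_DI\end{bmatrix}e,\qquad k_P,k_D>0 .$$

It makes (2) linear with a Hurwitz matrix. Assumption 1 thus holds with $\beta(s,t)=Cs\exp(-\alpha t)$ and $\gamma(s)=Cs$ for some $\alpha>0$.

Suppose that the airframe is of Class I or II and that $w=0$. Take $\varepsilon(t)=\varepsilon_0\exp(-\alpha t)$ with any $\varepsilon_0>0$. Using (21) first with $s=0$ and then with $s=t/2$ gives

$$\|e(t)\|\le C\big(\|e(0)\|+\varepsilon_0\big)\exp(-\alpha t/2).$$

Position and velocity errors therefore decay exponentially for every smooth position reference, including prolonged free fall with $U_1>0$. The constant does not depend on the reference, the minimum thrust, or the initial attitude and angular velocity.

For this baseline, $\|\kappa\|\le\|a^\circ\|+C\|e\|$. Theorem 1(b) then shows that no Class II controller can keep the error bounded on every reference while obeying (22), even with a larger constant in place of $6$. Class I is exactly the class in which complete tracking is possible with proportional thrust.

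## V. Classification Example

The airframe simulated in [1] has $J=\operatorname{diag}(0.0297,\,0.0320,\,0.0488)\ \mathrm{kg\,m^2}$ and $d=-\mathrm e_3$. Table II classifies it for several choices of torque input. We consider both a thrust with no moment and a thrust accompanied by a reaction torque about $\mathrm e_3$.

**Table II. Classes of the example airframe.**

| Available torque | $b=0$ | $b=b_0\mathrm e_3$, $b_0\ne0$ |
|---|---|---|
| Any two independent axes | I | I |
| Any nonprincipal axis | I | I |
| Pitch only, $\mathrm e_2$ | III | I |
| Roll only, $\mathrm e_1$ | III | II |
| Yaw only, $\mathrm e_3$ | III | III |
| None | III | III |

With a reaction torque, the three principal axes realize the three classes. Pitch is the intermediate axis, so turning about it amplifies any small transverse rate that the thrust creates. Roll offers no such amplification, but it is normal to the thrust. A large thrust can then build transverse rate while its force averages out. Yaw has neither property.

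## VI. Conclusions

For a rigid-body gimbal with unbounded thrust, a subspace of available torques, and an ISS baseline, an explicit algebraic test decides whether complete tracking is possible for every outer loop. When the test is passed, tracking is asymptotic and the baseline estimate is recovered up to any positive margin. When it fails, even a point mass has no finite tracking bound. One well-chosen torque axis suffices for every body whose inertia is not a multiple of the identity.

The controller here establishes what is possible. Unlike that of [1], it is not a closed-form feedback and does not regulate heading. It also relies on an exact gimbal model and on very large torques and spin rates. Quantifying those demands, and extending the classification to one-sided torques, are left for future work.

## Appendix: Proof of Lemma 4

Write $h=h_i$. Since $h<1/7$, the cycle lasts less than one time unit. All constants below depend only on $W$, on $U_1$, and on bounds for $F$, $G$, $\kappa$ and their first derivatives on $\{0\le t\le j+1,\ \|e\|\le j+1\}$. We first work up to the time, if any, at which $\|e-e_i\|$ reaches $1$.

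On a maneuver segment that begins at time $s$, put $V(t)=\int_s^t\lambda u$. Integration by parts gives

$$e(t)-e(s)=\int_s^t(F+w)+G(t,e(t))V(t)-\int_s^t\dot G\,V .$$

Here $\dot G$ is the derivative along the solution, and $\|\dot G\|\le C(1+u)$. Thus $\|e(t)-e(s)\|$ is at most $C$ times the cost of the segment. The maneuvers together move $e$ by at most $Ch^2$.

On the legs, $u\le U_1+6\|a_i\|\le C$, so $\|\dot e\|\le C$. It follows that $\|e-e_i\|\le Ch$. If $C_j$ is large enough, this is less than $1$. The solution therefore exists, and these estimates hold, on the whole cycle.

Let $F_i=F(t_i,e_i)$ and $G_i=G(t_i,e_i)$. On the legs,

$$\dot e-w=F_i+G_i\lambda u+O(h).$$

Combining this with (19) and the estimate for the maneuvers gives

$$e_{i+1}-e_i-\int_{t_i}^{t_{i+1}}w=6h(F_i+G_ia_i)+O(h^2).$$

Let $v_i$ be the left side divided by $t_{i+1}-t_i$. Since $6h\le t_{i+1}-t_i\le6h+h^2$, we have $v_i=F_i+G_ia_i+O(h)$. Define

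$$\tilde e(t)=e_i+(t-t_i)v_i+\int_{t_i}^tw,\qquad r=v_i-F(t,\tilde e)-G(t,\tilde e)\kappa(t,\tilde e).$$

Then $\tilde e$ agrees with $e$ at both endpoints and solves (2) with disturbance $w+r$. Both $e$ and $\tilde e$ stay within $Ch$ of $e_i$. The Lipschitz bounds on $F$, $G$, and $\kappa$ now give (20), after enlarging $C_j$. ∎
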